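# Integral Tests and Brownian Approximation for Recursive Estimators of a Probability Density

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wegman and Davies gave an upper and lower class test for the estimator $f_n^\dagger(x)=n^{-1}h_n^{-1/2}\sum_{j\le n}h_j^{-1/2}K((x-X_j)/h_j)$ when $nh_n$ grows faster than $\log n(\log\log n)^6$. We give a test which asks only that $h_n\to0$ and $nh_n\to\infty$. The kernel is bounded and integrable with positive integral, and the density is bounded, and continuous and positive at $x$. When $h_n$ decreases and $nh_n$ increases, we also find the exact order of the best almost sure approximation by Brownian motion. If in addition $K$ is nonnegative and has a continuous nonzero derivative on some interval, our test takes a saddlepoint form. In that setting the tests of Kolmogorov and of Feller are valid exactly when $nh_n$ is at least of order $(\log\log n)^3$ and $\log\log n$, respectively.

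**Keywords:** recursive estimators, upper and lower classes, law of the iterated logarithm, almost sure invariance principle, saddlepoint approximation.

**A.M.S. Classification Nos.** 62G07, 60F15, 60F17, 60G50.

## 1. Introduction

Let $X_1,X_2,\ldots$ be independent observations with common density $f$. Fix a point $x$ and write $K_j=K((x-X_j)/h_j)$. The estimators

$$f_n^*(x)=\frac1n\sum_{j=1}^n\frac{K_j}{h_j},\qquad f_n^\dagger(x)=\frac1{n\sqrt{h_n}}\sum_{j=1}^n\frac{K_j}{\sqrt{h_j}},$$

studied by Yamato (1971) and by Wegman and Davies (1975) respectively, can both be updated one observation at a time. Put

$$\zeta_j=h_j^{-1/2}K_j,\quad Y_j=\zeta_j-E\zeta_j,\quad S_n=\sum_{j\le n}Y_j,\quad V_n=\operatorname{var}S_n,\quad T_n=S_n/\sqrt{V_n}.$$

Thus $T_n$ is $f_n^\dagger(x)$ standardized. Let $S(t)=S_n$ on $[V_n,V_{n+1})$ and $\log_2=\log\log$.

Theorem 3 of Wegman and Davies rests on the work of Jain, Jogdeo and Stout (1975). If $\alpha\ge0$ and $nh_n/(\log n(\log_2n)^{2(\alpha+1)})\to\infty$, it provides a Brownian motion $\xi$ with

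$$|S(t)-\xi(t)|=O\big(t^{1/2}(\log_2t)^{(1-\alpha)/2}\big)\quad\text{a.s.}\tag{1}$$

The case $\alpha=2$ leads to Kolmogorov's test: for positive nondecreasing $\phi_n$, the probability $P[T_n>\phi_n\text{ i.o.}]$ is 0 or 1 according as

$$\sum_n\frac{\phi_n}{n}e^{-\phi_n^2/2}\tag{2}$$

converges or diverges.

Later laws of the iterated logarithm for recursive estimators include those of Hall (1981), Mokkadem, Pelletier and Slaoui (2009), and Huang, Chen and Wu (2014). These identify the leading constant. The strongest applicable test known to us is that of Feller (1943). It adds Cramér's correction to the exponent in (2), and requires $|Y_n|$ to be at most a small multiple of $\sqrt{V_n}/\phi_n$. For the critical sequences $\phi_n$, this means that $nh_n$ must exceed a large multiple of $\log_2n$. Below that level the extreme fluctuations are of Poisson type. That range has been studied for order statistics and tail empirical processes by Kiefer (1972), Deheuvels (1986), and Deheuvels and Mason (1990).

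Our main result, Theorem 2, removes the growth condition. Whenever $h_n\to0$ and $nh_n\to\infty$, however slowly or irregularly, the dichotomy is governed by

$$\sum_n\frac{\phi_n^2}{n}\,P\Big[\phi_n<T_n\le\phi_n+\frac A{\phi_n}\Big],\tag{3}$$

where $A\ge100$ is any constant. This follows from a test for independent summands, Theorem 1. There Feller's bound is replaced by $|Y_n|=o(\sqrt{V_n})$, together with two conditions on second moments which kernel sums satisfy automatically.

In Section 4 we evaluate (3) for nonnegative kernels under further conditions, and find where the tests of Kolmogorov and Feller break down. In Section 5 we show that $\liminf nh_n/(\log_2n)^{1+\alpha}>0$ suffices for (1), and is necessary for the regular bandwidths defined below.

Our standing assumptions are

$$\begin{gathered}K\text{ is a bounded integrable Borel function with }\textstyle\int K>0,\\ f\text{ is bounded, continuous at }x,\text{ and }f(x)>0,\end{gathered}\tag{4}$$

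and

$$h_n>0,\qquad h_n\to0,\qquad nh_n\to\infty.\tag{5}$$

The kernel may change sign. We call $\{h_n\}$ *regular* if, for large $n$, $h_n$ is nonincreasing and $nh_n$ is nondecreasing. In that case $h_n\le h_j\le2h_n$ for $n/2\le j\le n$. Regularity is assumed only where stated. All series start at a sufficiently large index. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Moments and Tail Estimates

Write $v_j=EY_j^2$ and $M_n=\max_{j\le n}\|Y_j\|_\infty$.

**Lemma 1:** Under (4) and (5),

$$v_j\to f(x)\int K^2,\qquad E(Y_j^+)^2\to f(x)\int(K^+)^2,\qquad E|\zeta_j|=O(h_j^{1/2}),$$

and $M_n\le C\max_{j\le n}h_j^{-1/2}=o(\sqrt n)$. Also $h_j^{1/2}E\zeta_j^3\to f(x)\int K^3$.

**Proof:** If $|g(z)|\le C|z|$ on the range of $K$, dominated convergence gives

$$h_j^{-1}Eg(K_j)=\int g(K(u))f(x-h_ju)\,du\to f(x)\int g(K(u))\,du.$$

Take $g(z)=|z|,\ z^2,\ (z^+)^2$ and $z^3$, and note that $E\zeta_j\to0$. The bound on $M_n$ follows from (5). □

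The next two lemmas concern general independent variables.

**Lemma 2:** Let $U$ be a finite sum of independent centered variables $\eta_j$ with $|\eta_j|\le M$, and let $s^2=\operatorname{var}U>0$.

(a) If $M\le s$, then $Ee^{U/s}\le e$, and the probability that some partial sum exceeds $zs$ is at most $e^{1-z}$.

(b) For $t>0$, $\ E(U-t)^+\le(2M+s^2/t)P[U>t]$.

**Proof:** For (a), use $e^z\le1+z+z^2$ on $[-1,1]$ and Doob's inequality. For (b), let $g(z)=(z-t-2M)^+$. Then

$$E\eta_jg(U)=E\eta_j\big(g(U)-g(U-\eta_j)\big)\le E\eta_j^2\;P[U-\eta_j>t+M]\le E\eta_j^2\;P[U>t].$$

Summing gives $tEg(U)\le EUg(U)\le s^2P[U>t]$. Finally, $(U-t)^+\le g(U)+2M\,1_{[U>t]}$. □

The following lemma takes the place of a large deviation expansion. It shows that a boundary can be raised slightly at a bounded cost in probability, even when single summands are far larger than the shift.

**Lemma 3:** For each $\gamma\in(0,1]$ there are $C$ and $k_0$ such that the following holds for $k\ge k_0$. Let $\eta_1,\ldots,\eta_N$ be independent and centered, with variances $w_j\le k^{-9}$. Put $U_m=\sum_{j\le m}\eta_j$ and $W_m=\sum_{j\le m}w_j$. Suppose that $100\le W_N\le2k^2$, and that

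$$\max_{j\le m}|\eta_j|\le W_m^{1/2},\qquad\sum_{j\le m}E(\eta_j^+)^2\ge\gamma W_m\qquad\text{whenever }W_m\ge1.\tag{6}$$

Let $Z=U_N+Z_0$, where $Z_0\ge-W_N$ is independent of $(\eta_1,\ldots,\eta_N)$. Then

$$P[Z>0]\le C\big(P[Z>3]+k^{-2}\big).$$

**Proof:** Put $G(y)=P[Z>y]+k^{-2}$, $\varepsilon=k^{-3}$ and $u_0=\gamma/128$. It suffices to prove

$$G(y-u_0/2)\le CG(y)\qquad(y\le3).\tag{7}$$

Consider the indices $m\le N$ with $W_m\ge1$ for which

$$E[U_m;Z>y]\le2W_mG(y)\qquad\text{for all }y\le5-1/W_m.\tag{8}$$

The index $N$ is one of them. Indeed, $U_N>W_N+5$ implies $Z>5$, so for $y\le5$ Lemma 2(b) gives

$$E[U_N;Z>y]\le(W_N+5+2W_N^{1/2}+1)P[Z>y]\le2W_NG(y).$$

From now on, $m$ is the least such index.

For bounded nondecreasing $g$ we have the covariance identity familiar from Stein's method,

$$EU_mg(Z)=\sum_{j\le m}E\,\eta_j\big(g(Z)-g(Z-\eta_j)\big).\tag{9}$$

Every integrand on the right is nonnegative, and $Z-\eta_j$ is independent of $\eta_j$. Since $P[|\eta_j|>\varepsilon]\le\varepsilon$, we also have

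$$P[y_1<Z-\eta_j\le y_2]\ge G(y_1+\varepsilon)-G(y_2-\varepsilon)-\varepsilon.\tag{10}$$

Let $J_0=(0,u_0]$ and $J_i=(2^{i-1}u_0,2^iu_0]$ for $i\ge1$. By (6), some $i\ge0$ satisfies

$$\sum_{j\le m}E[\eta_j^2;\eta_j\in J_i]\ge\gamma2^{-i-1}W_m.$$

*The case $i=0$.* For $y\le3$ take $g(z)=\int_{y-2u_0}^{y+2u_0}1_{[z>t]}\,dt$. By (8), the left side of (9) is at most $8u_0W_mG(y-2u_0)$. On the right, retain only the event that $\eta_j\in J_0$ and $y-2u_0<Z-\eta_j\le y+u_0$. There the integrand equals $\eta_j^2$. By (10),

$$G(y-u_0)-G(y)\le\frac{16u_0}{\gamma}G(y-2u_0)+\varepsilon\le\frac14G(y-2u_0).$$

Hence $G(y-2u_0)\le2G(y-u_0)$ implies $G(y-u_0)\le2G(y)$. The first inequality holds for all sufficiently negative $y$, so (7) follows by induction.

*The case $i\ge1$.* Put $u=2^{i-1}u_0$. Then

$$\sum_{j\le m}E[\eta_j;\eta_j\in J_i]\ge\frac{\gamma u_0W_m}{8u^2}.$$

Take $g=1_{(y+\varepsilon,\infty)}$ in (9), and retain the event that $\eta_j\in J_i$ and $y+\varepsilon-u<Z-\eta_j\le y+\varepsilon$. Since $2\varepsilon\le u/2$, (8) and (10) give

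$$G(y-u/2)\le\Big(2+\frac{16u^2}{\gamma u_0}\Big)G(y)\qquad(y\le5-1/W_m-\varepsilon).\tag{11}$$

This proves (7) once we show that $u$ is bounded in terms of $\gamma$.

Suppose that $u$ is large. The factor in (11) is then at most $u^3$. Iteration gives, for the same $y$,

$$G(y-z)\le u^3e^{6z(\log u)/u}G(y)\qquad(z\ge0).\tag{12}$$

By (6), $u^2\le W_m$. Let $m'$ be the first index with $W_{m'}\ge u$, and put $U=U_{m'}$ and $s^2=W_{m'}$. Then $u\le s^2\le2u\le W_m/2$. As $1/W_m\ge\varepsilon$, (12) applies to every $y\le5-1/s^2$.

Now $U$ is independent of $Z-U$, and $P[U\ge-2s]\ge3/4$. Therefore $P[Z-U>z]\le2G(z-2s)$ for all $z$. For large $u$ we have $6(\log u)/u\le1/(4s)$. Conditioning on $U$ and using (12),

$$\begin{aligned}E[U;Z>y]&\le s^2G(y)+2u^3G(y)\,E\big[Ue^{(U+2s)/(4s)};U>s^2\big]\\&\le\big(s^2+Cu^3se^{-s/2}\big)G(y).\end{aligned}$$

The second line uses $U\le4se^{U/(4s)}$ and Lemma 2(a). If $u$ exceeds a constant depending only on $\gamma$, the last expression is at most $2s^2G(y)$. Then $m'<m$ satisfies (8), a contradiction. □

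## 3. An Integral Test

In the next theorem the $Y_j$ need not come from a kernel. The symbols $S_n,V_n,T_n,v_n,M_n$ are defined from them as before.

**Theorem 1:** Let $Y_1,Y_2,\ldots$ be independent, centered and bounded, with

$$V_n\to\infty,\quad M_n=o(V_n^{1/2}),\quad v_n=O(V_n^{1/2}),\quad\liminf_n\frac1{V_n}\sum_{j\le n}E(Y_j^+)^2>0.\tag{13}$$

Let $\phi_n>0$ be nondecreasing and let $A\ge100$. Then $P[T_n>\phi_n\text{ i.o.}]$ is 0 or 1 according as

$$\sum_n\frac{v_{n+1}\phi_n^2}{V_n}\,P\Big[\phi_n<T_n\le\phi_n+\frac A{\phi_n}\Big]\tag{14}$$

converges or diverges.

**Proof:** The central limit theorem holds for $T_n$. If $\phi_n$ is bounded, it shows that (14) diverges. Together with the zero-one law, it also gives $\limsup T_n=\infty$ a.s. We may therefore suppose $\phi_n\to\infty$.

Put $t_n=\phi_n\sqrt{V_n}$, and call $n$ a *crossing* if $S_n>t_n$. Let $E_n$ be the event in (14). Define

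$$B_k=\{n:2^k\le V_n<2^{k+1}\},\qquad n_k=\min B_k,\qquad\psi_k=\phi_{n_k}.$$

Then $V_{n_k}\sim2^k$. Let $p_k$ be the probability of a crossing in $B_k$, and let $Q_k$ be the part of (14) with $n\in B_k$. Throughout, $k$ is large.

*Step 1. Overshoots.* Let $c_n\ge\psi_k2^{k/2}$ be nondecreasing on $B_k$. Given that $S_n>c_n$ for some $n\in B_k$, the first such $n$ satisfies

$$S_n\le c_n+2^{k/2}\tag{15}$$

with probability at least $1/2$. For $n>n_k$, (15) is automatic because $M_n=o(2^{k/2})$. For $n=n_k$, Lemma 2(b) and Markov's inequality give $P[S_n>c_n+2^{k/2}]\le o(1)P[S_n>c_n]$.

*Step 2. If $\sum p_k=\infty$, there are almost surely infinitely many crossings.* Suppose that the event $F$ of finitely many crossings has positive probability. Put

$$\beta_n(a)=P\big[a\sqrt{V_n}+S_m-S_n>t_m\text{ for some }m\ge n\big].$$

Then $\beta_n(T_n)$ is the conditional probability, given $Y_1,\ldots,Y_n$, of a crossing at or after $n$. By martingale convergence it tends to $1_{F^c}$ in $L^1$. Since $\beta_n$ is nondecreasing,

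$$\beta_n(3)\,P[F,\ T_n>3]\le E[\beta_n(T_n);F]\to0.$$

Approximate $F$ by events depending on finitely many $Y_j$. The central limit theorem then gives $P[F,\ T_n>3]\to P[F](1-\Phi(3))>0$, where $\Phi$ is the standard normal distribution function. Hence $\beta_n(3)\to0$.

Condition on the past at a first crossing $n$ in $B_k$ which satisfies (15) with $c_n=t_n$. Then $S_n\le(\phi_n+1)\sqrt{V_n}$. A crossing at $m\in B_i$ with $i\ge k+3$ requires $S_m-S_n>\phi_n2^{i/2}/4$. By Kolmogorov's inequality, a crossing in $B_i$ has conditional probability at most $32/\phi_n^2$.

Let $i^*$ be the least $i\ge k+3$ with $2^i\ge(\phi_n+1)^2V_n$, and put $n'=n_{i^*}$. Then $i^*-k=O(\log\phi_n)$ and $S_n\le\sqrt{V_{n'}}$. By Chebyshev's inequality, $T_{n'}>3$ has conditional probability at most $1/4$. So the conditional probability of any crossing after $B_{k+2}$ is at most

$$O(\phi_n^{-2}\log\phi_n)+\tfrac14+\beta_{n'}(3)\le\tfrac12.$$

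Thus, with probability at least $p_k/4$, there is a crossing in $B_k$ and none after $B_{k+2}$. At most three of these events can occur together. Hence $\sum p_k<\infty$, which proves the assertion.

By the Borel–Cantelli lemma, it remains to show that $\sum p_k$ and $\sum Q_k$ converge together.

*Step 3. Reduction and rescaling.* Call $k$ *good* if $\psi_k\le k$ and $\psi_{k+2}\le\psi_k+1/\psi_k$. Lemma 2(a) gives $p_k+Q_k\le Ce^{-\psi_k/2}$. This is summable over the $k$ with $\psi_k>k$. If the second requirement fails, then $\psi_{k+2}^2\ge\psi_k^2+2$, so the $i$-th such index has $\psi_k^2\ge i-2$. These indices also contribute a finite sum. Only good $k$ need be considered.

Fix a good $k$. Put $\ell=2^{k/2}/\psi_k$ and $\eta_j=Y_j/\ell$, and define $w_j,U_m,W_m$ as in Lemma 3. By (13), $w_j\le Ck^22^{-k/2}$ for $j\le n_{k+2}$. Let

$$R_n=(S_n-\psi_k\sqrt{V_n})/\ell.$$

For $n\in B_k\cup B_{k+1}$ we have

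$$R_{n+1}-R_n=\eta_{n+1}-\mu_nw_{n+1},\qquad\mu_n=\frac{2^{k/2}}{\sqrt{V_n}+\sqrt{V_{n+1}}}\in\Big[\frac15,\frac12\Big].\tag{16}$$

For these $n$, the event $E_n$ says that $R_n$ lies in an interval with left endpoint in $[0,2]$ and length in $[A/2,2A]$. Consequently

$$[2<R_n\le50]\subset E_n\subset[0<R_n\le2A+2].\tag{17}$$

Also, the weight $v_{n+1}\phi_n^2/V_n$ lies between $w_{n+1}/4$ and $4w_{n+1}$.

*Step 4. $Q_k\le Cp_k$.* Call $n\in B_k$ a *visit* if $E_n$ occurs, and put $s_0=20(A+1)$. After a visit $n$, a visit $m$ with $W_m-W_n\ge s_0$ requires $U_m-U_n>(W_m-W_n)/10$, by (16) and (17). Apply Kolmogorov's inequality on each range $2^is_0\le W_m-W_n<2^{i+1}s_0$. The conditional probability of such a visit is at most $400/s_0<1/2$.

Let $\tau_0$ be the first visit, and let $\tau_{i+1}$ be the first visit $m$ with $W_m-W_{\tau_i}\ge s_0$. Every visit is a crossing, so $P[\tau_i<\infty]\le2^{-i}p_k$. The sum of $w_{m+1}$ over the visits $m\in[\tau_i,\tau_{i+1})$ is at most $s_0+1$. Hence $Q_k\le8(s_0+1)p_k$.

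*Step 5. $p_k\le C(Q_k+Q_{k+1}+k^{-2})$.* Let $Z=\max_{n\in B_k}R_n$ and $N=n_k$. Then $Z-U_N$ is independent of $\eta_1,\ldots,\eta_N$, and it is at least $-\psi_kW_N^{1/2}\ge-W_N$. Moreover $W_N\sim\psi_k^2$. Condition (6) follows from (13), because $W_m\ge1$ forces $V_m\ge2^k/k^2$. By Lemma 3,

$$p_k\le P[Z>0]\le C\big(P[Z>3]+k^{-2}\big).\tag{18}$$

Choose a nonnegative $C^2$ function $g$ with $g(r)=0$ for $r\le2$ and $g(r)=1+50/(r+50)$ for $r\ge3$. For $r>50$ and every real $z$,

$$g(z)\ge g(r)+g'(r)(z-r)-2(z-r)^2/r^2.$$

For $z\ge3$ this follows from convexity. For $z<3$ the right side is nonpositive, since $g(r)\le3/2$, $|g'(r)|(r-3)\le1/4$ and $\frac74(50/47)^2<2$.

When $R_n=r>50$, we have $-g'(r)\ge25/(2r^2)$. By (16), the conditional mean of $g(R_{n+1})-g(R_n)$ is then at least

$$r^{-2}\big(\tfrac52w_{n+1}-2w_{n+1}-\tfrac12w_{n+1}^2\big)\ge0.$$

When $R_n\le2$ this mean is nonnegative because $g\ge0$. When $2<R_n\le50$ it is at least $-Cw_{n+1}$, by Taylor's formula.

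Let $\tau$ be the first $n\in B_k$ with $R_n>3$, and let $H$ be the event that $\tau$ exists and $R_\tau\le3+\psi_k$. By Step 1, $P[H]\ge P[Z>3]/2$. Put $N'=n_{k+2}$. On $H$ we have $2\psi_k^2\le W_{N'}-W_\tau\le5\psi_k^2$. By (16) and Chebyshev's inequality, $P[H,\ R_{N'}>2]\le C\psi_k^{-2}P[H]$. Since $g$ is bounded and $g(R_\tau)\ge1$,

$$\tfrac12P[H]\le E[g(R_\tau)-g(R_{N'});H]\le C\sum_{n\in B_k\cup B_{k+1}}w_{n+1}P[2<R_n\le50].$$

By (17), the right side is at most $C(Q_k+Q_{k+1})$. With (18), this completes the proof. □

**Theorem 2:** Assume (4) and (5). Let $\phi_n>0$ be nondecreasing and let $A\ge100$.

(a) The probability

$$P\Big[f_n^\dagger(x)-Ef_n^\dagger(x)>\phi_n\big(\operatorname{var}f_n^\dagger(x)\big)^{1/2}\text{ i.o.}\Big]$$

is 0 or 1 according as (3) converges or diverges.

(b) If $\{h_n\}$ is regular, the same holds for $f_n^*$, with $T_n$ in (3) replaced by the standardized $f_n^*(x)$.

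**Proof:** Lemma 1 gives (13) and $v_{n+1}/V_n\sim1/n$, which proves (a). For (b), apply Theorem 1 to the summands $h_j^{-1/2}Y_j$. The first $n$ of them have bounds and variances of order at most $1/h_n$. Their total variance is of exact order $n/h_n$, and $1/h_n=o(\sqrt{n/h_n})$. The last condition in (13) follows from Lemma 1. The variance ratio in (14) is again of exact order $1/n$. □

## 4. Evaluation of the Series

In this section $K\ge0$, and we return to $f_n^\dagger$. With $t_n=\phi_n\sqrt{V_n}$, put

$$\Lambda_n(s)=\sum_{j\le n}\log Ee^{sY_j},\qquad I_n=\sup_{s\ge0}\big(st_n-\Lambda_n(s)\big),\qquad s_n=3\Big(\frac{\log_2n}{V_n}\Big)^{1/2}.$$

**Lemma 4:** Assume (4), (5) and $K\ge0$. For large $n$ and $0\le s\le s_n$, we have $1\le Ee^{s\zeta_j}\le2$ for all $j\le n$, and

$$c\sum_{j\le n}h_j^{-1/2}\le\Lambda_n'''(s)\le2M_n\Lambda_n''(s).$$

**Proof:** If $h_j\ge n^{-1/2}$, then $s\zeta_j=o(1)$. For the other $j\le n$ we have $E\zeta_j\le Cn^{-1/4}$ and $s\zeta_j=o(\sqrt{\log_2n})$. In both cases

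$$E\zeta_je^{s\zeta_j}\le C(h_j^{1/2}+n^{-1/5}).$$

The first claim follows from $e^z\le1+ze^z$.

Let $m_r=E\zeta_j^re^{s\zeta_j}/Ee^{s\zeta_j}$. Then $m_r\ge E\zeta_j^r/2$, so $m_1^2/m_2\le1/6$ for $j$ beyond a fixed index. Since $m_2^2\le m_1m_3$, the contribution of such a $j$ to $\Lambda_n'''$ is

$$m_3-3m_1m_2+2m_1^3\ge m_3(1-3m_1^2/m_2)\ge ch_j^{-1/2}.$$

The remaining $j$ contribute $O(1)$. The upper bound holds because each $Y_j$ has range of length at most $2M_n$. □

In particular, $\Lambda_n''$ increases from $V_n$ on $[0,s_n]$, and $s_n\Lambda_n'(s_n)-\Lambda_n(s_n)\ge\frac92\log_2n$. If $I_n\le2\log_2n$, there is therefore a unique $\theta_n\in(0,s_n)$ with $\Lambda_n'(\theta_n)=t_n$. Writing $\sigma_n^2=\Lambda_n''(\theta_n)$, we obtain from the lemma

$$\theta_nV_n\le t_n\le\theta_n\sigma_n^2,\qquad V_n\le\sigma_n^2\le\min\big(V_ne^{2\theta_nM_n},\ V_n+2M_nt_n\big).\tag{19}$$

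We compare (2) with Feller's series

$$\sum_n\frac{\phi_n}{n}e^{-I_n}\tag{20}$$

and with the saddlepoint series

$$\sum_{n:\ I_n\le2\log_2n}\frac{t_n}{n\sigma_n}e^{-I_n}.\tag{21}$$

Call a series a *valid test* if, for every positive $\phi_n\uparrow\infty$, $P[T_n>\phi_n\text{ i.o.}]$ is 0 or 1 according as the series converges or diverges.

**Theorem 3:** Assume (4), (5) and $K\ge0$.

(a) If $\liminf nh_n/\log_2n>0$, then (20) and (21) are valid tests. If $\liminf nh_n/(\log_2n)^3>0$, so is (2).

(b) Let $\{h_n\}$ be regular, and let $K$ have a continuous nonzero derivative on some interval. Then (21) is a valid test.

(c) Under the hypotheses of (b), (2) is valid if and only if $\liminf nh_n/(\log_2n)^3>0$, and (20) is valid if and only if $\liminf nh_n/\log_2n>0$.

The second statement of (a) is also a consequence of Feller (1943), as is the validity of (20) when the lower limit is large enough.

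**Proof:** Lemma 2(a) gives $I_n\ge\phi_n-1$, and Chernoff's bound gives $P[T_n>\phi_n]\le e^{-I_n}$. Hence the indices with $I_n\ge2\log_2n-C$ contribute finitely to (3) and (20).

For $I_n\le2\log_2n$ we use Cramér's change of measure. Let $\tilde P$ have density $e^{\theta_nS_n-\Lambda_n(\theta_n)}$. Under $\tilde P$ the summands are independent, and $S_n$ has mean $t_n$ and variance $\sigma_n^2$. Put $\Delta=AV_n/t_n$. By (19), $\theta_n\Delta\le A$ and $\Delta/\sigma_n\le A/\phi_n\to0$. Thus

$$P[t_n<S_n\le t_n+\Delta]\asymp e^{-I_n}\tilde P[0<S_n-t_n\le\Delta].$$

By Theorem 2, (21) is valid provided that, for some $A\ge100$,

$$\tilde P[0<S_n-t_n\le\Delta]\asymp\Delta/\sigma_n.\tag{22}$$

(a) Here $s_nM_n=O(1)$. By (19), $\sigma_n^2\asymp V_n$ and $\Delta\ge cAM_n$, with $c$ independent of $A$. The Berry–Esseen error under $\tilde P$ is $O(M_n/\sigma_n)$, so (22) holds for large $A$. Since $t_n/\sigma_n\asymp\phi_n$, (20) is valid too.

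Now assume the stronger condition. If $\phi_n\le2\sqrt{\log_2n}$, Lemma 4 gives

$$I_n=\phi_n^2/2+O(\phi_n^3M_n/\sqrt{V_n})=\phi_n^2/2+O(1).$$

For larger $\phi_n$, monotonicity in $t_n$ gives $I_n\ge2\log_2n-C$, and these indices contribute finitely to (2) and (20). So the two series converge together.

(b) Put $\lambda_n=nh_n$ and $b=\theta_nh_n^{-1/2}$. Since $M_n\le Ch_n^{-1/2}$, (19) gives

$$\sigma_n/\Delta\le C\lambda_n^{1/2}e^{Cb}.$$

Let $\chi$ be the characteristic function of $S_n-t_n$ under $\tilde P$. As $M_n/\sigma_n\to0$, we have $\chi(u/\sigma_n)\to e^{-u^2/2}$. Symmetrization and the inequality $\cos z\le1-z^2/3$ on $[-1,1]$ give, for a small constant $c_0$,

$$|\chi(u)|\le e^{-\sigma_n^2u^2/3}\qquad(|u|\le c_0h_n^{1/2}).$$

Choose a compact interval $J$ on which $K\ge2\delta>0$ and $K'$ is continuous and nonzero. For large $j$, the law of $K_j$ dominates $ch_j$ times Lebesgue measure on $K(J)$. Let $n/2\le j\le n$. By Lemma 4, the $\tilde P$-law of $h_n^{1/2}\zeta_j$ has a component of mass at least $ch_ne^{\delta b}$ which is uniform on an interval of length at least $c$. Multiplying characteristic functions over these $j$, we get

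$$|\chi(u)|\le\exp(-c\lambda_ne^{\delta b})\qquad(|u|>c_0h_n^{1/2}).$$

We finish in the manner of Stone (1965). Let $g$ be continuous and integrable, with compactly supported Fourier transform $\hat g$. Then

$$\frac{\sigma_n}{\Delta}\tilde Eg\Big(\frac{S_n-t_n}{\Delta}\Big)=\frac1{2\pi}\int\hat g\Big(\frac{\Delta u}{\sigma_n}\Big)\chi\Big(\frac u{\sigma_n}\Big)du\to\frac1{\sqrt{2\pi}}\int g.$$

Indeed, dominated convergence applies on $|u|\le c_0\sigma_nh_n^{1/2}$. The rest of the integral is at most $C\lambda_n^{1/2}\exp(Cb-c\lambda_ne^{\delta b})$, which tends to zero uniformly in $b\ge0$. The indicator of $(0,1]$ lies between two such functions $g$ with positive integrals. This proves (22).

(c) Only necessity remains. By regularity and Lemma 4,

$$\Lambda_n(z/\sqrt{V_n})\ge z^2/2+cz^3\lambda_n^{-1/2}\qquad(0\le z\le3\sqrt{\log_2n}).\tag{23}$$

Suppose that $\phi_n\le2\sqrt{\log_2n}$. The supremum defining $I_n$ is then attained at some $s=z/\sqrt{V_n}$ with $z\le\phi_n$. Treating $z\le\phi_n/2$ and $z>\phi_n/2$ separately gives

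$$I_n\le\phi_n^2/2-c\phi_n^2\min(1,\phi_n\lambda_n^{-1/2}).$$

By (19), the ratio of the $n$-th term of (21) to that of (2) is at least

$$\frac{\exp\big(c\phi_n^2\min(1,\phi_n\lambda_n^{-1/2})\big)}{(1+C\phi_n\lambda_n^{-1/2})^{1/2}}.\tag{24}$$

Let $\liminf\lambda_n/(\log_2n)^3=0$. Choose $N_i\ge N_{i-1}^2$ from a subsequence along which this ratio tends to zero. On $(N_{i-1},N_i]$ let $\phi_n=a_i$, where $a_i>1$ solves

$$a_ie^{-a_i^2/2}\log N_i=i^{-2}.$$

For fixed $i$ we have $a_i^2\sim2\log_2N_i$ as $N_i\to\infty$. Since $\lambda_n$ is nondecreasing, we can take $N_i$ so large that $a_i>a_{i-1}+1$ and (24) exceeds $i^2$ on $(\sqrt{N_i},N_i]$. Then (2) converges and (21) diverges. By (b), (2) is not valid.

Next let $\liminf\lambda_n/\log_2n=0$, and suppose that $\phi_n$ has been defined up to $N_{i-1}$. Choose a large $N\ge N_{i-1}^2$ with $\lambda_N/\log_2N$ small, and put

$$a=i^4\sqrt{\log_2N}>\phi_{N_{i-1}},\qquad z_0=\frac{\sqrt{\log_2N}}{2i^4}.$$

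For $\sqrt N<n\le N$, the concave function $za-\Lambda_n(z/\sqrt{V_n})$ vanishes at $0$. By (23) it is negative at $z_0$, if $\lambda_N/\log_2N$ is small enough. The choice $\phi_n=a$ therefore gives $I_n\le z_0a=\frac12\log_2N$. The terms of (20) over this range then add to more than 1.

Put $\phi_n=a$ on $(N_{i-1},N_i]$, where $N_i\le N$ is the first index at which the sum of (20) over this stretch exceeds 1. That sum is at most 2, because each term is at most 1. For the terms of (21) in the stretch, (19) gives $\sigma_n^2\ge t_n/s_n\ge i^4V_n/3$. They add to at most $2\sqrt3/i^2$. So (20) diverges and (21) converges, and (20) is not valid. □

As an illustration, let $nh_n=\lambda_n=(\log_2n)^\beta$ for large $n$, with any $\beta>0$. Let $K$ be as in (b) with compact support, and let $f$ be Lipschitz near $x$. Define $\Psi$ by $\Psi(0)=\Psi'(0)=0$ and

$$\Psi''(b)=f(x)\int_0^1\!\!\int K^2(u)\,e^{b\sqrt s\,K(u)}\,du\,ds.$$

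For $0\le b\le s_nh_n^{-1/2}$ we have $e^{Cb}=(\log n)^{o(1)}$. For $n/\log n\le j\le n$ we have $h_n/h_j=(j/n)(1+O(1/\log n))$, and each earlier $j$ contributes $O(e^{Cb})$ to $\Lambda_n''$. Summing the tilted variances gives

$$\Lambda_n''(bh_n^{1/2})=n\Psi''(b)\big(1+O((\log n)^{-1/2})\big).$$

Let $y_n>0$ satisfy $y_n/(\operatorname{var}f_n^\dagger(x))^{1/2}\uparrow\infty$. Define $b_n$ by $\Psi'(b_n)=y_n$, and put $D_n=\lambda_n(b_ny_n-\Psi(b_n))$. Integrating the last display shows that $\theta_nh_n^{-1/2}=b_n+o(1)$ and $I_n=D_n+o(1)$ for the indices in (21). Hence $P[f_n^\dagger(x)-Ef_n^\dagger(x)>y_n\text{ i.o.}]$ is 0 or 1 according as

$$\sum_n\frac{y_n}{n}\Big(\frac{\lambda_n}{\Psi''(b_n)}\Big)^{1/2}e^{-D_n}$$

converges or diverges. The indices omitted from (21) contribute finitely here. They have $D_n\ge2\log_2n-o(1)$ by monotonicity, and convexity of $\Psi'$ bounds their terms by $n^{-1}\sqrt{2D_n}\,e^{-D_n}$. In this example Kolmogorov's test fails for $\beta<3$, and Feller's fails for $\beta<1$.

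## 5. The Rate in the Invariance Principle

We shall use the following case of a theorem of Sakhanenko (1984); see also Theorem 1 of Zaitsev (2002).

**Theorem 4 (Sakhanenko):** Let $\eta_1,\ldots,\eta_m$ be independent and centered, with $|\eta_j|\le\tau/2$ and total variance $B^2$. They can be constructed together with independent centered normal variables $\eta_j'$ of the same variances so that

$$E\exp\Big(\frac c\tau\max_{i\le m}\Big|\sum_{j\le i}(\eta_j-\eta_j')\Big|\Big)\le1+\frac B\tau,$$

where $c>0$ is an absolute constant.

For a regular sequence $g=\{g_n\}$ satisfying (5), put

$$\lambda_n=ng_n,\qquad L_n=\log(\lambda_n\log n),\qquad\rho_n(g)=\frac{L_n}{\sqrt{g_n}\,\log(e+L_n/\lambda_n)}.$$

These quantities, and $g_n$ itself, change by bounded factors on $[n/2,n]$. The upper bound below comes from Theorem 4 by blocking. The lower bound compares short increments, an idea of Bártfai (1966) and Erdős and Rényi (1970).

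**Theorem 5:** Assume (4) and (5).

(a) Suppose that $h_n\ge g_n$ for large $n$, where $g$ is regular and satisfies (5). Then the observations can be constructed together with a Brownian motion $\xi$ so that $|S_n-\xi(V_n)|=O(\rho_n(g))$ a.s.

(b) If $\{h_n\}$ is regular, there is $c>0$ such that every joint construction satisfies
$$\limsup_n\frac{|S_n-\xi(V_n)|}{\rho_n(h)}\ge c\quad\text{a.s.}$$

(c) Let $\alpha\ge0$. If $\liminf nh_n/(\log_2n)^{1+\alpha}>0$, then (1) holds for a suitable construction. For regular $\{h_n\}$ this condition is also necessary.

**Proof:** (a) For large $n$, the sequence $r_n=g_n^{-1/2}L_n$ increases to infinity and satisfies $r_n\le n$. Apply Theorem 4 independently on each nonempty block $\{n:2^i\le r_n<2^{i+1}\}$. If $m$ is the last index of the block, take $\tau=Cg_m^{-1/2}$, so that $B/\tau\le C\lambda_m^{1/2}$. The error within the block exceeds a large multiple of $r_m$ with probability at most

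$$C\lambda_m^{1/2}e^{-2L_m}\le C(\log m)^{-2}\le Ci^{-2}.$$

Complete the normal sums to a Brownian motion by independent bridges, and draw each $X_j$ from its conditional law given $Y_j$. The Borel–Cantelli lemma and summation over blocks give $|S_n-\xi(V_n)|=O(r_n)$ a.s. This settles the indices with $\lambda_n\ge L_n$.

If $\lambda_n<L_n$, choose $N=2^k$ with $N/2<n\le N$. Then $q=L_N/\lambda_N\ge1/2$. With $M=Cg_N^{-1/2}$, Bennett's inequality in maximal form gives

$$P\Big[\max_{m\le N}|S_m|>z\Big]\le2\exp\Big(-\frac z{2M}\log\Big(1+\frac{zM}{V_N}\Big)\Big).$$

We have $\log(1+q/\log(e+q))\ge c\log(e+q)$. So for $z$ a large multiple of $\rho_N$, the bound is at most $2e^{-2L_N}=O(k^{-2})$. Thus $S_n=O(\rho_n)$ a.s. along these indices. They also satisfy $\rho_n\ge c\sqrt{n\log_2n}$, so $\xi(V_n)=O(\rho_n)$ a.s. along them as well.

(b) Take $g=h$ and $N=2^k$, and write $h,\lambda,L$ for the values at $N$. For a small fixed $\varepsilon>0$ put

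$$\mu=\varepsilon\min(L,\lambda),\qquad q=L/\mu\ge1/\varepsilon,\qquad m=\lfloor\mu/h\rfloor,\qquad\nu=\Big\lfloor\frac L{8\log q}\Big\rfloor.$$

Then $\nu\to\infty$, and $\nu\le m$ for large $k$. Cut $(N/2,N]$ into runs of $m$ consecutive indices, discarding the remainder. The number of runs is between $\lambda/L$ and $2\lambda$.

By (4), there are $\delta,c_0>0$ with $c_0h\le P[K_j\ge\delta]\le1/2$ for $N/2<j\le N$. Put $p=c_0h$. By comparison with the binomial law, a given run has at least $\nu$ indices with $K_j\ge\delta$ with probability at least

$$(mp/\nu)^\nu e^{-2mp}\ge q^{-2\nu}e^{-L/4}\ge e^{-L/2},$$

provided $\varepsilon$ is small. Given which indices these are, the sum of the negative parts $\zeta_j^-$ over the run has mean at most $C\mu h^{-1/2}$. The centering constants obey the same bound. So with probability at least $\frac12e^{-L/2}$, the increment of $S_n$ over the run is at least

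$$h^{-1/2}(c\nu-C\mu).\tag{25}$$

These events are independent over all runs and all $k$. For a given $k$, their probabilities add to at least $\lambda e^{-L/2}/(2L)\ge c/k$.

The corresponding Brownian increments are all at most $Ch^{-1/2}\sqrt{\mu L}$, except with probability $O(\lambda e^{-2L})=O(k^{-2})$. Now $\mu=L/q$ and $\sqrt{\mu L}=L/\sqrt q$. For small $\varepsilon$, (25) therefore exceeds the Brownian bound by at least $ch^{-1/2}L/\log q\ge c\rho_N$. At one end of such a run, the approximation error is at least half this amount.

Let $\mathcal K$ be any set of integers with $\sum_{k\in\mathcal K}1/k=\infty$. The two Borel–Cantelli lemmas show that, almost surely,

$$\max_{2^{k-1}\le n\le2^k}|S_n-\xi(V_n)|\ge c\rho_{2^k}\quad\text{for infinitely many }k\in\mathcal K.\tag{26}$$

Only the two marginal laws were used, so this holds for every construction. Part (b) follows.

(c) The $v_n$ are bounded, so $\xi$ oscillates by $O(\sqrt{\log n})$ a.s. on $[V_n,V_{n+1}]$. For sufficiency, apply (a) with $g_n=c(\log_2n)^{1+\alpha}/n$. Then $\rho_n(g)\asymp\sqrt n(\log_2n)^{(1-\alpha)/2}$.

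Conversely, let $h$ be regular, and let $\lambda_n/(\log_2n)^{1+\alpha}\to0$ along a sequence $N_i$ with $N_i\ge N_{i-1}^2$. By monotonicity, the same limit holds along the union of the intervals $[\sqrt{N_i},N_i]$. Put $q_n=(\log_2n)/\lambda_n$, so that $(\log_2n)^\alpha q_n\to\infty$ on this union. The function $L\mapsto L/\log(e+L/\lambda_n)$ is increasing, and $L_n\ge\log_2n$. Hence, on the union,

$$\frac{\rho_n(h)}{\sqrt n(\log_2n)^{(1-\alpha)/2}}\ge\frac{\big((\log_2n)^\alpha q_n\big)^{1/2}}{\log(e+q_n)}\to\infty.$$

The $k$ for which $2^k$ lies in the union satisfy $\sum1/k=\infty$. By (26), (1) fails almost surely for every construction. □

For $h_n=bn^{-\gamma}$ with $0<\gamma<1$, the best possible error is thus of exact order $n^{\gamma/2}\log n$. For $nh_n=(\log_2n)^\beta$, it is of order $\sqrt n(\log_2n)^{1-\beta/2}$ when $\beta\ge1$, and this expression must be divided by $\log\log\log n$ when $0<\beta<1$.
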